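\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumpt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\varep}{\varepsilon}

\title{Curse of scale-freeness beyond random restarts:\\ A power-law barrier for local methods on the random Euclidean TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curse of scale-freeness means that the optimality gap of a search method decreases no faster than a power of the effort spent. It has been derived for independent restarts and observed numerically for iterated local search. This paper proves it for local methods on the random Euclidean traveling salesman problem in every dimension $d\ge2$. Consider $N$ cities on average, at unit density. Take any algorithm that returns a tour on every input and that determines the two edges at a city from the cities within distance $r$, except at an expected fraction $r^{-\kappa}$ of the cities. Here $\kappa$ is a large constant depending only on $d$. For large $r$ and $N\ge r^\kappa$, the relative gap from the optimum exceeds $r^{-\kappa}$ with probability at least $1-\exp(-Nr^{-\kappa})$. The bound allows unlimited computation and survives exponentially many restarts. Karp's partitioning method matches it up to the exponent. We deduce a power-law lower bound in the window radius and the number of trials per city for iterated local search on large instances, provided that it starts from a cell-by-cell tour and that each trial reroutes paths inside a random window without changing their pairs of endpoints. Lin--Kernighan moves with global feasibility tests are outside this class. The proof shows that a local method with a smaller gap would be almost invariant under rigid motions, and that such a method closes a subtour on some input.

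\medskip\noindent
{\bf Keywords:} multi-start method; iterated local search; local algorithm; power law; traveling salesman problem (TSP); Poisson process

\smallskip\noindent
{\bf Mathematics Subject Classification:} 90C27; 90C59; 60D05
\end{abstract}

\section{Introduction}\label{sec_intro}

This paper aims to prove that adaptive search on the random traveling salesman problem (TSP) cannot escape the curse of scale-freeness as long as it works locally. Multi-start methods are of two kinds. Random multi-start (RMS) runs a local search from independent initial solutions. Random perturbation methods, such as iterated local search (ILS), repeatedly kick and repair a good solution \citep{Lou19}.

\citet{Masu25} analyzed the first kind by extreme value theory. They showed that if the objective values are i.i.d., bounded, and in a maximum domain of attraction, then the expected gap between the best value and the right endpoint of their distribution is regularly varying in the number of trials. They called this slow decay the \emph{curse of scale-freeness}. In experiments on large TSP instances, they found that ILS also reduces the gap at best at a power-law rate, and they suggested that even a very powerful local search may not help. Their theorem does not reach this claim. The trials of ILS are dependent, and the claim concerns the optimization problem itself, whereas the theorem concerns a sampling distribution.

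We study the claim on the following random instances.

\begin{assumpt}\label{assumpt}
Let $d\ge2$, let $\Lambda\subset\bbR^d$ be a cube of volume $N$, and let $\Pi$ be a Poisson process of intensity one on $\bbR^d$. The cities are the points of $\Pi\cap\Lambda$, and distances are Euclidean. We write $|T|$ for the length of a tour $T$ and $\opt$ for the minimum length. The \emph{relative gap} of $T$ is
\[
\varDelta=(|T|-\opt)/\opt ,
\]
with $\varDelta=0$ if there are fewer than three cities.
\end{assumpt}

Our main theorem concerns all algorithms whose output near a city is determined by the input near that city. Algorithm~\ref{algo} is the motivating example. Its subroutine $\mathrm{Trial}$ is arbitrary. It may apply a kick, a local search and an acceptance test, solve the window exactly, or use records left by earlier trials.

\begin{algorithm}[h]
\caption{Windowed random perturbation with radius $\rho\ge1$ and $n$ trials}\label{algo}
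\begin{algorithmic}[1]
\State $T\gets$ a cell tour with side $s\in[1,\rho]$ \Comment{See Definition~\ref{defn_cell}.}
\State Give each city an empty record.
\For{$t=1,\dots,n$}
\State Draw $z_t$ uniformly from $\Lambda$. Let $V$ be the cities within distance $\rho$ of $z_t$.
\State $\mathcal P\gets$ the paths formed on $V$ by the edges of $T$ with both ends in $V$
\State $\mathcal P'\gets\mathrm{Trial}(t,z_t,V,\mathcal P,\text{records of }V)$
\Statex \Comment{$\mathcal P'$ covers $V$ by disjoint paths with the same pairs of endpoints as $\mathcal P$.}
\State Replace $\mathcal P$ by $\mathcal P'$ in $T$, and let $\mathrm{Trial}$ rewrite the records of $V$.
\EndFor
\State \Return $T$
\end{algorithmic}
\end{algorithm}

Power-law \emph{upper} bounds for this problem are classical. The partitioning method of \citet{Karp77} has gap $O(1/s)$ in the plane when its cells have side $s$, and \citet{Cohe15} proved that local search with exchanges of $O(\varep^{-2})$ edges has gap $O(\varep)$ on random planar instances. The closest lower bound is due to \citet{Frie16}. Assuming $\mathrm{P}\ne\mathrm{NP}$, they proved that a class of polynomial-time heuristics, called scalefree in a different sense, has a positive limiting gap. Their argument finds copies of a fixed bad configuration in the instance. A configuration that is prescribed throughout a ball of radius $r$ is exponentially rare, so this approach does not separate power-law from exponential decay in $r$. To our knowledge, no power-law lower bound was known for local methods on the random Euclidean TSP.

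Related questions have been studied for other problems. Local algorithms have a gap bounded away from zero for certain cut problems on sparse random hypergraphs \citep{Chen19}; by Karp's result, nothing of that kind holds here. For lattice spin glasses, \citet{Chat23} proved that the influence of the boundary condition on the ground state decays at most polynomially, and \citet{Shen25} observed power-law errors of local solvers numerically. \citet{Holr17} proved a power-law lower bound on the coding radius of translation-equivariant $3$-colorings. In contrast to the last result, we assume no equivariance. Deriving it from near-optimality is the main step of our proof.

\smallskip\noindent
{\bf Summary of the power-law bounds:} There are constants $\kappa$ and $\gamma$, depending only on $d$, with the following properties. If $r$ is large, $N\ge r^\kappa$, and an algorithm is $(r,r^{-\kappa})$-local in the sense of Definition~\ref{defn_local}, then
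\[
\PP(\varDelta\le r^{-\kappa})\le\exp(-Nr^{-\kappa}).
\]
Some such algorithm has gap $O(r^{-1/(d-1)})$ with probability tending to one as $N\to\infty$. For Algorithm~\ref{algo}, put $\tau=2+n/N$. If $N\ge(\rho\tau)^\gamma$, then
\[
\EE[\varDelta]\ge\tfrac12(\rho\tau)^{-\gamma},
\]
and the same is true of the best of up to $\frac12\exp\{N(\rho\tau)^{-\gamma}\}$ runs.

\smallskip
Section~\ref{sec_prelim} gives the definitions and standard tools. Section~\ref{sec_main} states the main results. Section~\ref{sec_discussion} explains the role of symmetry, which also yields a bound with exponent $d+1$ for Gaussian Max-Cut on a grid. Section~\ref{sec_remarks} concludes, and the appendices contain the proofs.

\section{Preliminaries}\label{sec_prelim}

Section~\ref{subsec_local} defines local solvers, and Section~\ref{subsec_tools} lists the known results that we use. Throughout, $B(x,r)$ is a closed Euclidean ball. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

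\subsection{Local solvers}\label{subsec_local}

A \emph{solver} is a Borel map $A$ that assigns a tour $A(\omega)$ to every finite set $\omega\subset\Lambda$ of at least three cities. We write $\varDelta_A$ for its relative gap on $\Pi\cap\Lambda$.

\begin{defn}\label{defn_local}
A solver $A$ is \emph{$(r,u)$-local} if there is a Borel function $\nu(x,\omega)$, defined for finite $\omega\subset\Lambda$ and $x\in\omega$, such that:
\begin{enumerate}
\item[(a)] $\nu(x,\omega)$ depends only on $x$ and $\omega\cap B(x,r)$. Its value is either a pair of other cities in $B(x,r)$ or the symbol $\bot$ (``undetermined'').
\item[(b)] For every $\omega$, if $\nu(x,\omega)\ne\bot$, then $\nu(x,\omega)$ is the pair of neighbors of $x$ in $A(\omega)$.
\item[(c)] The expected number of cities $x$ with $\nu(x,\Pi\cap\Lambda)=\bot$ is at most $uN$.
\end{enumerate}
\end{defn}

This is a quantitative form of stabilization \citep{Penr01}. Some undetermined cities are unavoidable, since a city may have no other city within distance $r$. The solver may depend on $N$, use absolute coordinates, and treat the undetermined cities by any global procedure.

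\begin{defn}\label{defn_cell}
Suppose that $N^{1/d}/s$ is an even integer. Divide $\Lambda$ into cubes of side $s$, called cells, and fix a cyclic order in which consecutive cells share a face. A \emph{cell tour} visits the cells in this order. It visits the cities of each cell in an order that depends only on those cities.
\end{defn}

Cell tours are the usual constructions by partitioning or by a space-filling curve. In Algorithm~\ref{algo}, the centers $z_t$ are i.i.d., and $\mathrm{Trial}$ is a Borel map that may use random bits. The centers and bits are independent of $\Pi$. A trial whose window contains all the cities does nothing. Since the pairs of endpoints are kept, $T$ is always a tour.

\subsection{Standard tools}\label{subsec_tools}

\begin{enumerate}
\item[(T1)] Any $k\ge1$ points in a cube of side $s$ in $\bbR^m$, $1\le m\le d$, lie on a closed polygon of length at most $Csk^{1-1/m}$ \citep{Few55}.
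\item[(T2)] If paths of total length $\ell$ cover a set of cities, and their endpoints lie on a closed polygon of length $\ell'$, then these cities have a tour of length at most $\ell+2\ell'$. (Add the polygon, double alternate arcs between the vertices of odd degree, and shortcut an Euler circuit.)
\item[(T3)] As $N\to\infty$, $\opt/N$ converges in probability to a positive constant \citep{Bear59}.
\item[(T4)] The Mecke formula \citep[Chapter~4]{Last17}: for $G\ge0$, the expected sum of $G(x_1,\dots,x_k,\Pi\setminus\{x_1,\dots,x_k\})$ over distinct $x_1,\dots,x_k\in\Pi$ equals $\int\EE[G(x_1,\dots,x_k,\Pi)]\,dx_1\cdots dx_k$.
\item[(T5)] Among $J$ independent events of probability at least $p$, fewer than $pJ/2$ occur with probability at most $e^{-pJ/8}$. If a function of $n$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $t$ with probability at most $\exp\{-2t^2/(nb^2)\}$ \citep{McDi89}.
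\end{enumerate}

\section{Power-law bounds for local methods}\label{sec_main}

This section first states the lower bound for local solvers and its consequence for restarts. It then gives the upper bound and the result for ILS. Assumption~\ref{assumpt} is in force.

\begin{thm}\label{thm_main}
There exist $\kappa$ and $r_0$, depending only on $d$, such that the following holds. If $r\ge r_0$, $N\ge r^\kappa$, and $A$ is an $(r,r^{-\kappa})$-local solver, then
\begin{equation}\label{eq_main}
\PP(\varDelta_A\le r^{-\kappa})\le\exp(-Nr^{-\kappa}).
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

\begin{rem}
For integer $N$, there are exactly $N$ cities with probability at least $1/(3\sqrt N)$. Hence \eqref{eq_main} also holds for $N$ i.i.d.\ uniform cities, with the right-hand side multiplied by $3\sqrt N$.
\end{rem}

\begin{coro}\label{coro}
Let $r\ge r_0$ and $N\ge r^\kappa$.
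\begin{enumerate}
\item[(i)] If $A_1,\dots,A_M$ are $(r,r^{-\kappa})$-local solvers, then
\[
\PP\Big(\min_{i\le M}\varDelta_{A_i}\le r^{-\kappa}\Big)\le M\exp(-Nr^{-\kappa}).
\]
\item[(ii)] A solver that always returns an optimal tour is not $(r,r^{-\kappa})$-local.
\end{enumerate}
\end{coro}

\begin{proof}
Part (i) is a union bound. In (ii), the left-hand side of \eqref{eq_main} equals one.
\end{proof}

Part (i) covers $M$ restarts of a randomized solver that is $(r,r^{-\kappa})$-local for each seed. It also covers a controller that sees the whole instance and uses $\log_2M$ bits to select among such solvers. Part (ii) says that the edges of the optimal tour do not stabilize faster than a power law, in the sense of Definition~\ref{defn_local}.

The next proposition is essentially due to \citet{Karp77}. Together with Theorem~\ref{thm_main}, it places the best gap attainable with radius $r$ between two powers of $1/r$.

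\begin{prop}\label{prop_upper}
For every sufficiently large fixed $r$ and all large $N$, there is an $(r,r^{-\kappa})$-local solver $A$ such that $\PP(\varDelta_A\le Cr^{-1/(d-1)})\to1$ as $N\to\infty$.
\end{prop}

\begin{proof}
See Appendix~\ref{app_upper}.
\end{proof}

In Algorithm~\ref{algo}, information travels only through overlapping windows. This turns the bound in $r$ into a bound in the number of trials.

\begin{thm}\label{thm_ILS}
There exists $\gamma$, depending only on $d$, such that the following holds. Let $\tau=2+n/N$ and suppose that $N\ge(\rho\tau)^\gamma$. For every choice of the cell tour and of $\mathrm{Trial}$, the output of Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq_ILS}
\PP\big(\varDelta\le(\rho\tau)^{-\gamma}\big)\le\exp\{-N(\rho\tau)^{-\gamma}\}.
\end{equation}
Consequently, the best of any $M\le\frac12\exp\{N(\rho\tau)^{-\gamma}\}$ runs has expected relative gap at least $\frac12(\rho\tau)^{-\gamma}$.
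\end{thm}

\begin{proof}
See Appendix~\ref{app_ILS}.
\end{proof}

Thus, on large instances, an expected gap of $2^{-j}$ requires $\rho\tau\ge2^{(j-1)/\gamma}$. The decay in the number of trials per city is at best a power law, even if the window radius grows polynomially with that number and every window is solved exactly.

\section{Understanding the power-law barrier}\label{sec_discussion}

Section~\ref{subsec_symmetry} traces the barrier to a symmetry of the random instance. Section~\ref{subsec_overcome} discusses what a method needs in order to pass it.

\subsection{The barrier in connection to symmetry}\label{subsec_symmetry}

The mechanism is easiest to see for Max-Cut, which has no feasibility constraint. Give the edges of the grid $\{1,\dots,L\}^d$ independent standard normal weights, and put $N=L^d$. A solution assigns a sign $\sigma_x=\pm1$ to each vertex. Its value is the total weight of the edges whose ends have different signs.

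\begin{prop}\label{prop_cut}
Let $r\ge1$ be an integer and $L\ge13r$. Suppose that each $\sigma_x$ is a Borel function of the weights of the edges with both ends within $\ell^\infty$-distance $r$ of $x$. With probability at least $1-2\exp(-cNr^{-d})$, the value of $\sigma$ falls short of the maximum by at least $cr^{-d-1}$ times the maximum.
\end{prop}

\begin{proof}
See Appendix~\ref{app_cut}.
\end{proof}

This applies with $r=\rho\tau$ to an ILS that starts from random signs and makes $\tau$ sweeps, each consisting of arbitrary trials in prescribed disjoint windows of diameter $\rho$. The proof applies a gauge transformation, which preserves the law of the weights. The solver then produces two different solutions of the same subproblem. Near-ties are unlikely, so one of them is noticeably suboptimal. Symmetry was used in a related spirit by \citet{Brav20} to limit symmetric quantum circuits.

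For the TSP, the relevant symmetry is the group of rigid motions. Cell tours guarantee connectivity by following a fixed grid, and so they break this symmetry. The proof of Theorem~\ref{thm_main} shows that some such breaking is necessary and has a polynomial cost. It has three steps.
\begin{enumerate}
\item We move some cities, run the solver, and move them back. This gives another tour of the original instance. If the gap is very small, the solver can rarely be improved in this way, and its output is then stable under small deformations.
\item We apply this stability on many independent spherical shells. The probability that a small rigid motion changes the output then becomes much smaller than the size of the motion. We can therefore compose small motions to obtain large ones.
\item On a periodic instance, the solver now produces a cycle or a periodic path. We bend a tube around the path into a large ring. The solver follows the path around the ring and closes a subtour, which is impossible.
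\end{enumerate}
The first step uses a Euclidean version of the isolation argument of \citet{Mulm87} and \citet{Beie06}. The second is analogous to the absence of continuous symmetry breaking \citep{Merm66}, although it works in every dimension. The use of symmetric inputs against local algorithms goes back to \citet{Angl80}.

\subsection{What is needed to overcome the barrier}\label{subsec_overcome}

\citet{Masu25} identified exponential acceleration over RMS as a requirement for overcoming the curse. On large instances, an exponential saving over RMS can occur while the curse remains. Fix a large $r$. By Corollary~\ref{coro}(i), restarts of an $(r,r^{-\kappa})$-local solver need a number of runs exponential in $N$ to reach the gap $r^{-\kappa}$. By Proposition~\ref{prop_upper}, one run with a larger fixed radius reaches it. That run is itself subject to Theorem~\ref{thm_main}.

A method that passes the barrier must therefore let distant cities affect its choice of edges. The chained Lin--Kernighan method has one way to do this, since the feasibility of its moves depends on the order of cities along the whole tour. Greedy and nearest-neighbor initial tours are also built globally. Theorem~\ref{thm_ILS} does not cover these features, so it does not apply to the particular implementations tested by \citet{Masu25}.

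\section{Concluding remarks}\label{sec_remarks}

We have proved a power-law lower bound on the gap of local solvers for the random Euclidean TSP, and hence for windowed ILS with restarts. The bound is measured from the true optimum. It needs no assumption on the distribution of objective values and no complexity hypothesis.

Our results determine the type of decay but not its exponent. The proof gives $\kappa=8208$ in the plane, which we have not tried to reduce. The TSP bounds therefore have no numerical content at benchmark sizes, and they do not show that the gap is regularly varying. Two tasks remain: to find the true exponent, and to decide whether global feasibility tests allow a faster decay.

\appendix

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

Put
\begin{gather*}
a=4d^2+26d+8,\qquad K=60a+10,\qquad \kappa=4(d+25)a,\\
D=r^{d+3},\qquad R=r^a=D^{4d+2}r^{12d+2},\qquad \varep=R^{-12}.
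\end{gather*}
We always assume that $r$ is large in terms of $d$. Fix $A$ and $\nu$ as in Definition~\ref{defn_local}, with $u=r^{-\kappa}$. For a locally finite $\omega\subset\bbR^d$ and $x\in\omega\cap\Lambda$, write $\nu(x,\omega)$ for $\nu(x,\omega\cap\Lambda)$. For a compact set $B$, let $B^+$ be its closed $r$-neighborhood. All sets $B$ below satisfy $B^{++}\subset\Lambda$.

\subsection{Reduction to one ball}

Given $\omega$ and a map $f$ that is injective on $\omega$, define the \emph{pattern}
\[
\nu_f(x)=f^{-1}\nu(fx,f\omega),\qquad x\in\omega,
\]
where $f^{-1}\bot=\bot$. Thus $\nu_{\id}(x)=\nu(x,\omega)$. We say that $f$ \emph{preserves} $x$ if $\nu_f(x)=\nu_{\id}(x)\ne\bot$.

We call $f$ a \emph{rearrangement in $B$} if it fixes the cities outside $B$ and maps those in $B$ into $B$. It is \emph{admissible} if $\nu_f\ne\bot$ throughout $\omega\cap B^+$. Its cost is then measured at the original positions:
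\[
S_B(f)=\frac12\sum_{x\in\omega\cap B^+}\ \sum_{y\in\nu_f(x)}|x-y| .
\]
Let $S_B^*$ be the minimum cost of an admissible rearrangement; there are only finitely many patterns on $\omega\cap B^+$. The \emph{excess} is $e_B(\omega)=S_B(\id)-S_B^*$ if $\id$ is admissible, and $e_B(\omega)=\infty$ otherwise.\footnote{The existence of a rearrangement with a given pattern is an analytic condition on $\omega$, so all events below are universally measurable.} The definitions give three facts.
\begin{enumerate}
\item[(F1)] A rearrangement in $B$ has $\nu_f=\nu_{\id}$ outside $B^+$, and $e_B(\omega)$ depends only on $\omega\cap B^{++}$.
\item[(F2)] If $B\subset W$, then $e_B\le e_W$. Indeed, when $e_W<\infty$, an admissible rearrangement in $B$ is admissible in $W$ and saves the same cost there.
\item[(F3)] Regard the cities as labeled. Moving the cities of $B$ within $B$ does not change the set of admissible patterns, although it changes their costs.
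\end{enumerate}

The theorem follows from the next lemma, which is proved in Sections~\ref{app_iso}--\ref{app_ring}.

\begin{lem}\label{lem_key}
If $W$ is a ball of radius $7R$ with $W^{++}\subset\Lambda$, then $\PP(e_W(\Pi)>\varep)>\varep$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $\omega=\Pi\cap\Lambda$, and let $\mu$ be the number of undetermined cities. We first bound $\mu$. Divide $\Lambda$ into congruent cubes $Q$ with side in $[r,2r]$. Let $Q$ contain $n_Q$ cities, of which $\mu_Q$ are undetermined. With $\lambda=r^{-d}$, the Cauchy--Schwarz inequality gives
\begin{align*}
\EE[e^{\lambda\mu_Q}]&\le1+\EE[\lambda\mu_Qe^{\lambda n_Q}]\\
&\le1+(\lambda\EE[\mu_Q])^{1/2}(\EE[\lambda n_Qe^{2\lambda n_Q}])^{1/2}
\le\exp\{C(\lambda\EE[\mu_Q])^{1/2}\}.
\end{align*}
There are at most $\lambda N$ cubes, so $\sum_Q(\lambda\EE[\mu_Q])^{1/2}\le\lambda N\sqrt u$. The cubes fall into $4^d$ classes within which the $\mu_Q$ are independent. The exponential Markov inequality, applied to each class, shows that
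\begin{equation}\label{eq_mu}
\mu\le CN\sqrt u=CNR^{-2d-50}
\end{equation}
except with probability $4^d\exp(-\lambda N\sqrt u)$.

Choose $J\ge cNR^{-d}$ balls $W_i$ of radius $7R$ such that the sets $W_i^{++}$ are disjoint and lie in $\Lambda$. By (F1), Lemma~\ref{lem_key} and (T5), at least $\varep J/2$ of them have excess greater than $\varep$, except with probability $e^{-\varep J/8}$. At most $\mu$ of them have infinite excess. By \eqref{eq_mu}, at least $\varep J/4$ balls therefore have excess in $(\varep,\infty)$.

Let $f$ perform a minimizing rearrangement in each of these balls. Pulling $A(f\omega)$ back by $f$ gives a tour $T'$ of $\omega$. The cities with $\nu_f=\bot$ are the same $\mu$ cities as before. Delete the at most $2\mu$ edges of $T'$ at these cities. The remaining edges have total length at most
\[
\frac12\sum_{x:\,\nu_f(x)\ne\bot}\ \sum_{y\in\nu_f(x)}|x-y|\le|A(\omega)|-\frac{\varep^2J}4 .
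\]
By (T1) and (T2), they can be turned into a tour at an extra cost of $CN^{1/d}\mu^{1-1/d}\le CNu^{1/4}$. Hence
\[
|A(\omega)|-\opt\ge cNR^{-d-24}-CNR^{-d-25}.
\]
Except with probability $e^{-cN}$, there are between $3$ and $2N$ cities, and then $\opt\le CN$ by (T1). It follows that $\varDelta_A\ge cR^{-d-24}>r^{-\kappa}$. The exceptional probabilities sum to at most $C\exp(-cNr^{-d-\kappa/2})$. This is at most $\exp(-Nr^{-\kappa})$ because $N\ge r^\kappa$.
\end{proof}

\subsection{Near-ties are unlikely}\label{app_iso}

Call $\omega$ \emph{$\theta$-isolated in $B$} if all admissible rearrangements $f$ with $S_B(f)\le S_B^*+\theta$ have the same pattern on $\omega\cap B$.

\begin{lem}\label{lem_iso}
If $B$ lies in a ball of radius $Kr$ and $\theta>0$, then $\Pi$ is $\theta$-isolated in $B$ except with probability $Cr^{5d}\sqrt\theta$.
\end{lem}

\begin{proof}
We may assume $\theta<1$. Let $x\in\Pi\cap B$, and let $f$ be admissible with $\nu_f(x)=P$. Then $P\subset B^+$. Since $\nu_f$ comes from a tour, the cities $y\in B^+$ with $x\in\nu_f(y)$ are exactly those of $P$. By (F3), the least cost of such an $f$ is therefore
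\[
c_P+\sum_{y\in P}|x-y|,
\]
where $c_P$ depends on $\Pi\setminus\{x\}$ but not on the position of $x$ in $B$. If isolation fails, there are a city $x\in B$ and distinct pairs $P,P'$ of other cities in $B^+$, with $c_P$ and $c_{P'}$ finite, such that
\begin{equation}\label{eq_tie}
|F(x)+c_P-c_{P'}|\le\theta,\qquad F(x)=\sum_{y\in P}|x-y|-\sum_{y\in P'}|x-y| .
\end{equation}
We bound the expected number of these triples $(x,P,P')$ by (T4).

First consider triples with $|\nabla F(x)|\le\sqrt\theta$. Take $y\in P\setminus P'$. Given $x$ and the other cities of $P\cup P'$, the unit vector $(x-y)/|x-y|$ must lie in a fixed ball of radius $\sqrt\theta$. This confines $y$ to a subset of $B^+$ of volume at most $Cr^d\theta^{(d-1)/2}$. At most five cities are involved, so the expected number of such triples is at most $Cr^{5d}\sqrt\theta$.

For the other triples, fix $\Pi\setminus\{x\}$, $P$ and $P'$, and let $x$ vary. List the members of $P$ and $P'$ as $y_1,\dots,y_4$, with repetition if necessary. The product
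\[
\prod_{\sigma\in\{-1,1\}^4}\Big(t-\sum_{i=1}^4\sigma_i|x-y_i|\Big)
\]
is a polynomial in $(t,x)$ of degree at most $16$. It is monic in $t$ and vanishes when $F(x)=t$. On any line, $F$ therefore takes all but finitely many values at most $16$ times. By the one-dimensional area formula, the integral of $|\partial_iF|$ over the part of a line in direction $i$ where \eqref{eq_tie} holds is at most $32\theta$. If $|\nabla F|>\sqrt\theta$, then $|\partial_iF|>\sqrt{\theta/d}$ for some $i$. The possible $x\in B$ thus have volume at most $Cr^{d-1}\sqrt\theta$. The expected number of choices of $(P,P')$ is at most $Cr^{4d}$, which completes the proof.
\end{proof}

\subsection{Small excess forces invariance}\label{app_rigid}

From now on, suppose that Lemma~\ref{lem_key} fails for some $W$, and put the origin at the center of $W$. By (F2),
\begin{equation}\label{eq_H}
\PP(e_B(\Pi)>\varep)\le\varep\qquad\text{for every compact }B\subset W=B(0,7R).
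\end{equation}

\begin{lem}\label{lem_small}
Assume \eqref{eq_H}. Let $E$ be a ball or a spherical shell with center in $B(0,6R)$ and outer radius at most $(K-4)r$. Let $g:E\to\bbR^d$ be a smooth volume-preserving injection that moves every point by at most $\eta$, where $\varep\le\eta\le1$. Let $f$ equal $g$ on $E$ and the identity elsewhere. Then $f$ preserves all cities of $\Pi$ within distance $3r$ of $E$, except with probability $r^{6d}\sqrt\eta$.
\end{lem}

\begin{proof}
Let $B$ be the closed $3r$-neighborhood of $E$. Almost surely $f$ is injective on $\Pi$, so it is a rearrangement in $B$. The process $f\Pi$ is Poisson with intensity $1_{E^c}+1_{gE}$. This differs from $1$ in $L^1$ by $2\,\mathrm{vol}(gE\setminus E)\le Cr^{d-1}\eta$, which bounds the total variation distance between $f\Pi$ and $\Pi$.

Put $\theta=5r^{d+1}\eta$. Consider the event that $e_B(\Pi)\le\varep$, $e_B(f\Pi)\le\varep$, $B$ contains at most $r^{d+1}$ cities, and $\Pi$ is $\theta$-isolated in $B$. By \eqref{eq_H} and Lemma~\ref{lem_iso}, it fails with probability at most
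\[
2\varep+Cr^{d-1}\eta+e^{-r}+Cr^{5d+(d+1)/2}\sqrt\eta\le r^{6d}\sqrt\eta .
\]
On this event, $\id$ and $f$ are admissible. Moving the cities by $f$ changes the cost of each admissible pattern by at most $2r^{d+1}\eta$. At the moved positions, $\nu_f$ is within $\varep$ of the minimum. Hence (F3) gives
\[
S_B(f)\le S_B^*+\varep+4r^{d+1}\eta\le S_B^*+\theta .
\]
Also $S_B(\id)\le S_B^*+\theta$. Isolation now gives $\nu_f=\nu_{\id}$ on $\Pi\cap B$.
\end{proof}

The error in Lemma~\ref{lem_small} is too large to be summed over $1/\eta$ steps. For rigid motions we can reduce it.

\begin{lem}\label{lem_rigid}
Assume \eqref{eq_H}. Let $h$ be an orientation-preserving isometry, and let $z,hz\in B(0,6R)$. Then $h$ preserves all cities of $\Pi\cap B(z,r)$, except with probability $R^{-3}$.
\end{lem}

\begin{proof}
\emph{Step 1: small motions.} Suppose that $h$ moves every point of $B=B(z,Kr)$ by at most $\eta=r^{-12d-4}$. In particular, it changes the distance from any point to $z$ by at most $\eta$. We prove the conclusion with error $R^{-5}$.

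For $1\le j\le3a$, let $\Sigma_j$ be the sphere of radius $20jr$ about $z$. Consider three shells: the set of points within $4r$ of $\Sigma_j$, its part inside $\Sigma_j$, and its remaining part. For each shell, consider the map that equals $h$ on the shell and the identity elsewhere. Call $j$ \emph{good} if all three maps preserve every city within $2r$ of $\Sigma_j$. By Lemma~\ref{lem_small}, this fails with probability at most $3r^{-2}$. Goodness depends only on the cities within $4r$ of $\Sigma_j$, so it is independent for different $j$.

By \eqref{eq_H}, Lemma~\ref{lem_iso}, and the invariance of the law of $\Pi$, the following statements hold together: some $j$ is good, $e_B(\Pi)\le\varep$, $e_B(h\Pi)\le\varep$, and $\Pi$ is $2\varep$-isolated in $B$. The exceptional probability is at most
\[
(3r^{-2})^{3a}+2\varep+Cr^{5d}\sqrt\varep\le R^{-5}.
\]

Fix a good $j$. Let $f_1$ equal $h$ inside $\Sigma_j$ and the identity elsewhere. Let $f_2$ equal the identity inside $\Sigma_j$ and $h$ elsewhere. Both are almost surely injective on $\Pi$. Call a city \emph{near} if it is within $2r$ of $\Sigma_j$, and otherwise \emph{inner} or \emph{outer} according to its side. Locality and goodness give the following patterns:
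\[
\begin{array}{c|ccc}
&\text{inner}&\text{near}&\text{outer}\\ \hline
\nu_{f_1}&\nu_h&\nu_h=\nu_{\id}&\nu_{\id}\\
\nu_{f_2}&\nu_{\id}&\nu_h=\nu_{\id}&\nu_h
\end{array}
\]
Since both excesses are finite, the table shows that $f_1$ is an admissible rearrangement of $\Pi$ in $B$, and that $f_2h^{-1}$ is an admissible rearrangement of $h\Pi$ in $B$. Put
\[
I=\frac12\sum_{x\text{ inner}}\Big(\sum_{y\in\nu_h(x)}|x-y|-\sum_{y\in\nu_{\id}(x)}|x-y|\Big).
\]
Because $h$ is an isometry, $f_2h^{-1}$ lowers the cost for $h\Pi$ by exactly $I$. Thus $I\le e_B(h\Pi)\le\varep$. For $\Pi$, we obtain
\[
S_B(f_1)=S_B(\id)+I\le S_B^*+2\varep .
\]
Isolation gives $\nu_{f_1}=\nu_{\id}$ on $\Pi\cap B$. Hence $h$ preserves all inner cities, including those of $B(z,r)$.

\emph{Step 2: composition.} Write $hx=hz+e^X(x-z)$, where $X$ is skew-symmetric with operator norm at most $\pi$. Let $M=\lfloor R^2\rfloor$ and $z_i=z+(i/M)(hz-z)$. The maps $h_ix=z_i+e^{X/M}(x-z_{i-1})$ satisfy $h=h_M\cdots h_1$. Each $h_i$ maps $B(z_{i-1},r)$ onto $B(z_i,r)$ and moves the points of $B(z_{i-1},Kr)$ by at most $(12R+\pi Kr)/M\le\eta$. Apply Step~1 to $h_i$ and the Poisson process $h_{i-1}\cdots h_1\Pi$. The total error is at most $MR^{-5}\le R^{-3}$.
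\end{proof}

\subsection{Invariance forces a subtour}\label{app_ring}

\begin{proof}[Proof of Lemma~\ref{lem_key}]
We derive a contradiction from \eqref{eq_H}.

\emph{A periodic instance.} Let $Q=[0,10r)^d$, $\Gamma=10r\bbZ^d$, and $\xi=(\Pi\cap Q)+\Gamma$. The restriction of $\xi$ to any ball of radius $4r$ is a Poisson process of intensity one.

\emph{Rings.} For each $v\in\Gamma$ with $0<|v|\le D$, put $m=\lceil2\pi R/|v|\rceil$ and $R_v=m|v|/(2\pi)$. Then $m\le R$ and $R\le R_v\le2R$. Choose orthonormal coordinates $(s,t,w)\in\bbR\times\bbR\times\bbR^{d-2}$ in which $v=(|v|,0,0)$. On the tube $U_v=\{|t|\le D,\ |w|\le D\}$, define
\[
g_v(s,t,w)=\Big(\sqrt{R_v^2+2R_vt}\,\sin\frac s{R_v},\ \sqrt{R_v^2+2R_vt}\,\cos\frac s{R_v}-R_v,\ w\Big).
\]
This map has Jacobian one, and it identifies two points exactly when they differ by an integer multiple of $mv$. It satisfies $g_v(y+v)=O_vg_v(y)$, where $O_v$ is a rotation through $2\pi/m$ about the axis $\{s=0,\ t=-R_v\}$. Hence
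\[
\zeta_v=g_v(\xi\cap U_v)
\]
is a finite subset of $B(0,5R)$ with $O_v\zeta_v=\zeta_v$.

Taylor expansion shows that $g_v$ moves the points of $B(0,D)$ by at most $\eta=CD^2/R$, and $\varep\le\eta\le1$. The same bound holds on $B(0,3D/4)$ for its local inverse
\[
(p,q,w)\mapsto\Big(R_v\arctan\frac p{R_v+q},\ q+\frac{p^2+q^2}{2R_v},\ w\Big).
\]
For $z\in B(0,D/2)$, the set $\zeta_v\cap B(z,2r)$ is therefore the volume-preserving image of the restriction of $\xi$ to a subset of $B(z,3r)$. It is a Poisson process of intensity one.

\emph{Three likely events.} We claim that, with positive probability, all of the following hold.
\begin{enumerate}
\item[(i)] $Q$ contains between $1$ and $r^{d+1}$ cities, and $\nu(x+y,\xi)=\nu(x,\xi)+y\ne\bot$ for all $x\in\xi\cap Q$ and $y\in\Gamma\cap B(0,2D)$.
\item[(ii)] $\nu(g_vx,\zeta_v)=g_v\nu(x,\xi)\ne\bot$ for all $v$ and all $x\in\xi\cap B(0,D/2)$.
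\item[(iii)] $\nu(O_v^jx,\zeta_v)=O_v^j\nu(x,\zeta_v)\ne\bot$ for all $v$, all $0\le j<m$, and all $x\in\zeta_v\cap B(0,D/2)$.
\end{enumerate}
There are at most $D^d$ choices of $y$ and of $v$. We can cover $B(0,D/2)$ by at most $D^d$ balls $B(z,r)$ with centers in it. The event in Lemma~\ref{lem_rigid} depends only on the configuration in $B(z,2r)$, so that lemma applies to $\xi$ and to $\zeta_v$. Hence (i) or (iii) fails with probability at most $2e^{-r}+2D^{2d}R^{-2}$.

For (ii), use Lemma~\ref{lem_small} with $E=B(z,3r)$ and $g=g_v$. The event that the resulting map $f$ preserves the cities of $B(z,r)$ depends only on the configuration in $B(z,4r)$, so the bound applies to $\xi$. For $x\in\xi\cap B(z,r)$, the sets $f\xi$ and $\zeta_v$ coincide in $B(g_vx,r)$. Thus (ii) fails with probability at most
\[
D^{2d}r^{6d}(CD^2/R)^{1/2}\le C/r .
\]
This proves the claim. Fix a realization satisfying (i)--(iii).

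\emph{The subtour.} Extend $\nu(\cdot,\xi)$ periodically from $\xi\cap Q$ to all of $\xi$. By (i), the extension gives the neighbors in the tour $A(\xi\cap\Lambda)$ of every city in $B(0,D)$. By periodicity it is a symmetric relation, so it defines a $\Gamma$-periodic graph in which every city has degree two.

Let $(x_i)_{i\in\bbZ}$ be a non-backtracking walk in this graph with $x_0\in Q$. Advancing such a walk by one step permutes the directed edges modulo $\Gamma$, and there are at most $2r^{d+1}$ of these. Hence there are $1\le k\le2r^{d+1}$ and $v\in\Gamma$ such that $x_{i+k}=x_i+v$ for all $i$. Edges have length at most $r$, so $x_{-1},\dots,x_k\in B(0,D/4)$ and $|v|\le D$.

If $v=0$, then $\{x_i\}$ is a nonempty proper subset of $\xi\cap\Lambda$ that is closed under taking neighbors in $A(\xi\cap\Lambda)$. This is impossible in a tour.

If $v\ne0$, then all $x_i$ lie in $U_v$. By (ii),
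\[
\nu(g_vx_i,\zeta_v)=\{g_vx_{i-1},g_vx_{i+1}\}
\]
for $0\le i<k$. Since $g_vx_{i+k}=O_vg_vx_i$, (iii) extends this identity to all $i\in\bbZ$. Add to $\zeta_v$ one city $y$ on the boundary of $W$. It is farther than $r$ from $\zeta_v$, so these values of $\nu$ do not change. Then $\{g_vx_i\}$ is closed under taking neighbors in $A(\zeta_v\cup\{y\})$ and omits $y$. This is again impossible, so \eqref{eq_H} is false.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Proof of Proposition~\ref{prop_upper}}\label{app_upper}

Take a cell tour with side $s\in[r/(16d),r/(8d)]$ that follows a shortest Hamiltonian path in each cell. The neighbors of a city are determined within distance $r$ unless the preceding or the following cell is empty. The solver is therefore $(r,2e^{-s^d})$-local, and $2e^{-s^d}\le r^{-\kappa}$ for large $r$.

Suppose that there are at most $2N$ cities, of which $n_Q$ lie in the cell $Q$. Unless the optimal tour lies inside $Q$, its part in $Q$ has at most $n_Q$ pieces that contain cities, and they end on the faces of $Q$. Apply (T1) on the faces and then (T2). The shortest path through the cities of $Q$ exceeds the length of this part by at most $Cs(1+n_Q)^{(d-2)/(d-1)}$. Joining the paths costs at most $Cs$ per cell. Summing over the $N/s^d$ cells and using concavity, we find that the cell tour has length at most $\opt+CNs^{-1/(d-1)}$. The result follows from (T3). \qed

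\subsection{Proof of Theorem~\ref{thm_ILS}}\label{app_ILS}

Let $r=(\rho\tau)^b$ and $k=\lfloor r/(8\rho)\rfloor$, where $b$ is a large constant depending only on $d$. Since $\rho\tau\ge2$, this makes $r$ as large as we need. Set $\gamma=b(2\kappa+2d+2)$.

Call $x\in\Lambda$ \emph{exposed} if there are $t_1<\dots<t_k$ such that $|z_{t_k}-x|\le\rho$ and $|z_{t_i}-z_{t_{i+1}}|\le2\rho$ for all $i<k$. For large $b$, this has probability at most
\[
\binom nk\Big(\frac{C\rho^d}N\Big)^k\le\Big(\frac{eC\tau\rho^d}k\Big)^k\le e^{-\sqrt r}.
\]
Changing one center changes the volume of the exposed set by at most $Cr^d$. Since $n\le rN$, (T5) shows that this volume is at most $Nr^{-\kappa}/2$, except with probability $\exp(-cNr^{-2\kappa-2d-1})$. Condition on centers with this property and on all random bits. Algorithm~\ref{algo} is then a solver, and we show that it is $(r,r^{-\kappa})$-local.

Let $j=\lfloor r/(4s)\rfloor$. Call a cell \emph{isolated} if the $j$ cells before it are all empty, or the $j$ cells after it are all empty. This has probability at most $2e^{-js^d}\le2e^{-r/8}$. Declare a city $x$ undetermined if it is exposed or if an isolated cell meets $B(x,r/4)$. This can be decided from the cities in $B(x,r)$. By (T4), the expected number of undetermined cities is at most
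\[
Nr^{-\kappa}/2+CNr^de^{-r/8}\le Nr^{-\kappa}.
\]

Let the \emph{state} of a city consist of its two neighbors and its record. A trial changes only the states in its window, and it does so as a function of those cities and states. If $x$ is not exposed, every time-ordered chain of overlapping windows that ends at $x$ has fewer than $k$ members. The final state of $x$ is then a function of the cities in $B(x,r/4)$ and their initial states. If no isolated cell meets that ball, these initial states are determined by the cities in $B(x,r)$, and all neighbors involved lie in $B(x,r)$. This proves locality.

Theorem~\ref{thm_main} now gives
\[
\PP(\varDelta\le r^{-\kappa})\le\exp(-Nr^{-\kappa})+\exp(-cNr^{-2\kappa-2d-1})\le\exp(-Nr^{-2\kappa-2d-2}),
\]
where the last step uses $N\ge r^{2\kappa+2d+2}$. This implies \eqref{eq_ILS}. By a union bound, all $M$ runs have gap greater than $(\rho\tau)^{-\gamma}$ with probability at least $1/2$. \qed

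\subsection{Proof of Proposition~\ref{prop_cut}}\label{app_cut}

Write $J$ for the weights and $A(J)$ for the output. Let $Q_k$ be the $\ell^\infty$-ball of radius $k$ about a vertex $0$, chosen so that $Q_{4r+2}$ lies in the grid. Let $e(J)$ be the largest gain obtainable by changing $A(J)$ inside $Q_{3r+1}$. It depends only on the weights in $Q_{4r+2}$.

Put $\chi_x=-1$ on $Q_r$ and $\chi_x=1$ elsewhere. The weights $J'_{xy}=\chi_x\chi_yJ_{xy}$ have the same law as $J$. Let $\sigma=A(J)$ and $\sigma'=\chi A(J')$. The value of $\sigma$ is $\frac12\sum J_{xy}(1-\sigma_x\sigma_y)$. Hence $e(J')$ is the largest gain, for the weights $J$, obtainable by changing $\sigma'$ inside $Q_{3r+1}$.

The weights $J$ and $J'$ differ only on the edges leaving $Q_r$. By locality, $\sigma'_0=-\sigma_0$, and $\sigma'=\sigma$ outside $Q_{2r}$. On a fixed straight path of $2r+1$ edges starting at $0$, some edge is therefore cut by exactly one of $\sigma$ and $\sigma'$.

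For an edge $b$ of this path, consider the solutions that agree with $\sigma$ outside $Q_{3r+1}$. Let $Y_b$ be the best value among those that cut $b$, minus the best value among those that do not. The fixed signs do not depend on $J_b$. Thus $Y_b$ equals $J_b$ plus a function of the other weights, and $\PP(|Y_b|\le\theta)\le\theta$. If $e(J)\le\theta$ and $e(J')\le\theta$, then $|Y_b|\le\theta$ for some $b$ on the path. Therefore
\[
1\le2\,\PP(e(J)>\theta)+(2r+1)\theta .
\]
Taking $\theta=1/(6r)$ gives $\PP(e(J)>\theta)\ge1/4$.

The grid contains at least $cNr^{-d}$ disjoint translates of $Q_{4r+2}$. Their gains are independent and can be realized simultaneously. By (T5), the total gain is at least $cNr^{-d-1}$, except with probability $\exp(-cNr^{-d})$. Finally, the maximum is at most $\sum|J_{xy}|\le CN$, except with probability $e^{-N}$. \qed

\end{document}
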